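\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{examp}[prop]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hel}{\mathcal{D}_H}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\tv}[1]{\Vert #1\Vert_{\rm tv}}
\newcommand{\Cl}{\underline{\texttt{C}}}
\newcommand{\Cu}{\overline{\texttt{C}}}
\newcommand{\wh}{\widehat}

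\begin{document}

\begin{center}
{\Large \textbf{On the Stability and Estimation of Schr\"odinger Bridges\\[3pt] Between Mixtures of Strongly Log-Concave Measures}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Schr\"odinger bridge between two finite mixtures is studied, for a linear Gaussian reference with non-degenerate noise. This is the entropic optimum over all couplings; in general it is not a mixture of bridges between components. Suppose that the $k_U$ source components and the $k_V$ target components are strongly log-concave. We prove that any perturbation of the marginals of size $\delta\le1$ in total variation moves the bridge by at most
$$
56\,(2+\Lambda)\,k_Uk_V\,\delta\log(e/\delta)
$$
in total variation, where $\Lambda$ compares the widths of the components with the noise. The bound does not involve the dimension, the weights or the locations of the components. The factor $k_Uk_V$ is optimal up to the logarithm, and a Lipschitz bound fails even for two Gaussians. We then consider Gaussian mixtures on $\RR^d$ with a fixed number $k\geq2$ of components, whose covariance eigenvalues range over a fixed positive interval. From $N\geq d^2$ unpaired samples, and up to logarithms, the minimax risk for the bridge is $d/\sqrt N$ in total variation and $N^{-1/2}+d^2/N$ in squared Hellinger distance. No separation of the components and no lower bound on the weights are assumed. The estimators are not computationally efficient.
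\end{abstract}

\section{Introduction}

\subsection{Literature review}

A Schr\"odinger bridge is the coupling of two probability measures that is closest in relative entropy to a reference dynamics; see \cite{leonard,nutz}. In generative modelling the two measures are multimodal and high-dimensional, and they are known only through unpaired samples. Finite mixtures are the basic model for such data. We ask whether the bridge between two mixtures can be learned about as accurately as the mixtures themselves.

Most work on mixtures replaces the Schr\"odinger bridge by a tractable substitute, obtained by coupling the labels and bridging each pair of components \cite{delon,rapak,ganguly}. Our starting point is the article of Del Moral, Jasra and Zhao \cite{dmjz}, who prove a $2$-Wasserstein continuity theorem for this construction. For well separated Gaussian mixtures with common covariances, fitted by a well initialized EM algorithm, they deduce a squared error of order $(d\log N/N)^{1/2}+d^2\log N/N$. The substitute can be far from the Schr\"odinger bridge. Huang \cite{huang} shows that, for mismatched weights, its relative entropy error grows linearly with the separation. For the Schr\"odinger bridge itself, the same article reports the rate $N^{-1/(d+6)}$, up to logarithms, for fitted mixture potentials.

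A Gaussian mixture with $k$ components can be learned in total variation at the rate $(kd^2/N)^{1/2}$, up to logarithms and without any separation \cite{ashtiani}. To transfer this rate to the bridge, one needs an almost Lipschitz stability estimate that is uniform in the dimension and in the positions of the modes. The estimates known to us are not of this kind. Stability in total variation for unbounded costs is proved in \cite{nw}, without a rate. H\"older estimates in Wasserstein distance are given in \cite{en}. The entropy estimate of \cite{ccgt} involves a semiconcavity constant of the potentials, which may blow up when the modes move apart. The estimates for entropic maps in \cite{dnp,kw} depend on the diameter of the supports or on the regularity of the maps. General statistical bounds have constants exponential in the squared diameter \cite{rs} or in the intrinsic dimension \cite{pool}.

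Our proofs borrow several ideas. The use of the Brascamp--Lieb or Pr\'ekopa--Leindler inequality for a log-concave source tilted by a transport potential comes from \cite{dm,delalande,cdv}. There, removing the tilt has a cost that depends on the oscillation of the potential. The main new device here is to tilt instead by a fractional power of the conditional probability of a target label, which is bounded by one. The principle that a mixture should have few slow modes is familiar from sampling \cite{klv}. The sign property in Lemma~\ref{lem:sign} is an entropic relative of the acyclicity of mass exchanges between Laguerre cells \cite{bk}. We exploit it by truncation, as for elliptic equations with $L^1$ data \cite{benilan}. The passage from tests to estimators follows Le Cam and Birg\'e \cite{birge}.

\subsection{Description of the models}

The reference transition sends $x\in\RR^d$ to a Gaussian variable with mean $\alpha+\beta x$ and covariance $\tau$, where $\beta$ is invertible and $\tau$ is positive definite. It enters only through the matrix $\chi:=\tau^{-1}\beta$. For a Brownian motion run for time $t$ we have $\chi=t^{-1}I$. A probability measure $\pi$ on $\RR^d\times\RR^d$ with marginals $(p,q)$ is called a \emph{Schr\"odinger bridge} if
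\begin{equation}\label{def-sb}
\pi(d(x,y))=\exp\left(y'\chi x-\varphi(x)-\psi(y)\right)p(dx)\,q(dy)
\end{equation}
for some real-valued measurable functions $\varphi,\psi$. When $p$ and $q$ have finite second moments there is exactly one such measure, denoted by $\pi_{p,q}$, and it solves the entropic transport problem (\ref{variational}). We are interested in finite mixtures
\begin{equation}\label{def-mix}
p=\sum_{u\in\UU}\imath_u\,P_u
\quad\mbox{and}\quad
q=\sum_{v\in\VV}\jmath_v\,Q_v ,
\end{equation}
with at most $k_U$ and $k_V$ strongly log-concave components. We compare $\pi_{p,q}$ with an arbitrary Schr\"odinger bridge $\wh\pi$, whose marginals $(\wh p,\wh q)$ need not be mixtures. The size of the perturbation is
\begin{equation}\label{def-delta}
\delta:=\tv{\wh p-p}+\tv{\wh q-q}.
\end{equation}

\subsection{Statement of some main results}

The central result is the continuity estimate of Theorem~\ref{thm:conti}. Under the strong log-concavity condition (H1) of Section~\ref{sec:cond}, and for $\delta\le1$,
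$$
\tv{\wh\pi-\pi_{p,q}}\leq 56\,(2+\Lambda)\,k_Uk_V\,\delta\log(e/\delta).
$$
For Gaussian components with covariances at most $\Cu I$ and a Brownian reference, one can take $\Lambda=\Cu^2/t^2$. The estimate holds for every $t>0$, but it degenerates as $t\to0$ and says nothing about the Monge limit. Proposition~\ref{prop:sharp} shows that the product $k_Uk_V$ is needed, and that $\delta\log(e/\delta)$ cannot be replaced by $\delta$.

The proof rests on Theorem~\ref{thm:pieces}. A bridge between distant modes need not have a uniform spectral gap. Under (H1), however, it is covered by $k_Uk_V$ pieces, each of which has a gap of at least $1/(2+\Lambda)$.

The statistical consequences are stated in Theorem~\ref{thm:minimax}. Consider Gaussian mixtures with at most $k$ components, arbitrary weights and means, and covariance eigenvalues in a fixed interval $[\Cl,\Cu]$ with $0<\Cl<\Cu$. For fixed $k\geq2$, bounded $\Vert\chi\Vert_2$ and $N\geq d^2$ unpaired samples, the minimax risks for $\pi_{p,q}$ are, up to powers of $\log N$,
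$$
\frac{d}{\sqrt N}\quad\mbox{in total variation,}
\qquad
\frac1{\sqrt N}+\frac{d^2}{N}\quad\mbox{in squared Hellinger distance.}
$$
The first is the rate for estimating the marginals alone. In the second, the term $N^{-1/2}$ carries neither a dimension factor nor a logarithm, and it disappears when the samples are paired (Remark~\ref{rmk:paired}). Both upper bounds are polynomial in $k$; we do not claim that the powers of $k$ are optimal.

\subsection{Organisation of the article}

Section~\ref{sec:pre} fixes notation and lists the classical results that we use. The pieces of a mixture bridge are constructed in Section~\ref{sec:pieces}, and the continuity theorem is proved in Section~\ref{sec:stab}. Section~\ref{sec:stat} treats estimation. The counterexamples, a discretization lemma and the minimax lower bounds are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

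We write $\nu_{m,\sigma}$ for the Gaussian law with mean $m$ and covariance $\sigma$. A prime denotes transposition, $\Vert\cdot\Vert_2$ is the Euclidean or spectral norm, and $\Vert\cdot\Vert_F$ is the Frobenius norm. We set $\mu(F):=\int F\,d\mu$. For a Markov kernel $M$, we set $(\mu\times M)(d(x,y)):=\mu(dx)M(x,dy)$ and $MG(x):=\int M(x,dy)G(y)$. On $\RR^d\times\RR^d$, the letters $f,F$ denote functions of $x$, and $g,G$ denote functions of $y$. Variances and medians under a finite measure refer to its normalization.

The relative entropy is denoted by $\Ha$. For probability measures $\mu_1,\mu_2$ with densities $\rho_1,\rho_2$ w.r.t.~a measure $\lambda$, we put
$$
\tv{\mu_1-\mu_2}:=\frac12\int|\rho_1-\rho_2|\,d\lambda
\quad\mbox{and}\quad
\Hel(\mu_1,\mu_2)^2:=\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2\,d\lambda ,
$$
so that $\tv{\mu_1-\mu_2}^2\leq\Hel(\mu_1,\mu_2)^2\leq2\tv{\mu_1-\mu_2}$. The measures $\mu_1\vee\mu_2$ and $|\mu_1-\mu_2|$ have densities $\max(\rho_1,\rho_2)$ and $|\rho_1-\rho_2|$. Finally, we set
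$$
\omega(0):=0,\qquad \omega(s):=s\log(e/s)\quad\mbox{for }0<s\le1,\qquad \omega(s):=1\quad\mbox{for }s>1 .
$$
This function is concave and non-decreasing.

\subsection{Preliminary estimates}

Let $p,q$ have finite second moments. The functional
\begin{equation}\label{variational}
\pi\longmapsto\Ha(\pi\,|\,p\otimes q)-\int y'\chi x~\pi(d(x,y))
\end{equation}
has a unique minimizer $\pi_{p,q}$ among the couplings of $p$ and $q$, and this is the only coupling of the form (\ref{def-sb}). This is \cite[Theorem 4.2]{nutz} for the cost $\Vert y-\chi x\Vert_2^2/2$. Note also that any probability measure of the form $e^{y'\chi x}\mu_1(dx)\mu_2(dy)$, with $\mu_1,\mu_2$ $\sigma$-finite, is a Schr\"odinger bridge between its own marginals.

Let $V$ be a $C^2$ function on $\RR^d$ with positive definite Hessian, let $W:\RR^d\to\RR$ be convex, and let $\mu(dz)\propto e^{-V(z)-W(z)}dz$ be a probability measure. For $B\in C^1\cap L^2(\mu)$, the Brascamp--Lieb inequality states that
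\begin{equation}\label{BL}
\Var_\mu(B)\leq\int\nabla B'\,(\nabla^2V)^{-1}\,\nabla B\,d\mu .
\end{equation}
For smooth $W$ this follows from \cite[Theorem 4.1]{bl}. In general, convolution with centred compactly supported mollifiers gives smooth convex functions $W_n\geq W$ converging to $W$, and dominated convergence applies.

For positive definite $\sigma_1,\sigma_2$, set $\Delta:=\min(1,\Vert\sigma_1^{-1/2}\sigma_2\sigma_1^{-1/2}-I\Vert_F)$. By \cite[Theorem 1.1]{dmr} and Pinsker's inequality,
\begin{equation}\label{gauss-tv}
\frac{\Delta}{100}\leq\tv{\nu_{m,\sigma_1}-\nu_{m,\sigma_2}}\leq\frac{3\Delta}2
\quad\mbox{and}\quad
\tv{\nu_{m_1,\sigma_1}-\nu_{m_2,\sigma_1}}\leq\frac12\Vert\sigma_1^{-1/2}(m_1-m_2)\Vert_2 .
\end{equation}

\section{Tempered Pieces of Mixture Bridges}\label{sec:pieces}

\subsection{Regularity conditions}\label{sec:cond}

For a positive semi-definite matrix $\sigma$, let $\La(\sigma)$ be the set of laws of the variables $m+\sigma^{1/2}Z$, where $m\in\RR^d$ and $Z$ has a density proportional to $\exp(-\Vert z\Vert_2^2/2-W(z))$ for some convex $W:\RR^d\to\RR$. Applying (\ref{BL}) to linear functions shows that every member of $\La(\sigma)$ has covariance at most $\sigma$.

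\begin{itemize}
\item[({\bf H1})] The measures $p,q$ have the form (\ref{def-mix}), with positive weights, $|\UU|\leq k_U$ and $|\VV|\leq k_V$. For all $(u,v)\in\UU\times\VV$,
$$
P_u\in\La(\sigma_u),\qquad Q_v\in\La(\varsigma_v)
\quad\mbox{and}\quad
\Vert\varsigma_v^{1/2}\,\chi\,\sigma_u^{1/2}\Vert_2^2\leq\Lambda .
$$
\end{itemize}
Under this condition we write
$$
K:=k_Uk_V\quad\mbox{and}\quad A:=2+\Lambda .
$$

\begin{examp}
Any two finite Gaussian mixtures, with covariances $\sigma_u$ and $\varsigma_v$, satisfy (H1) with $\Lambda=\Vert\chi\Vert_2^2\max_{u,v}\Vert\sigma_u\Vert_2\Vert\varsigma_v\Vert_2$. Singular covariances, and hence atoms, are allowed. The best value of $\Lambda$ is the largest eigenvalue of the matrices $\varsigma_v^{1/2}\chi\sigma_u\chi'\varsigma_v^{1/2}$. These are the inverse coordinates in which \cite{dmjz} expresses the Riccati map.
\end{examp}

\subsection{Construction of the pieces}

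Assume (H1) and let $\pi=\pi_{p,q}$. The marginal constraints give
$$
\varphi(x)=\log\int e^{y'\chi x-\psi(y)}q(dy)
\quad\mbox{and}\quad
\psi(y)=\log\int e^{y'\chi x-\varphi(x)}p(dx),
$$
almost everywhere w.r.t.~$p$ and $q$ respectively. In this section we use the versions defined everywhere by these formulae. They are convex, with values in $(-\infty,+\infty]$.

Write $P_u$ as the law of $m_u+\sigma_u^{1/2}Z$. The convex function $z\mapsto\varphi(m_u+\sigma_u^{1/2}z)$ is finite Lebesgue almost everywhere, and hence everywhere. Thus $\varphi$ is finite on the support of $p$, and likewise $\psi$ is finite on the support of $q$. For $x$ in the support of $p$, define
$$
M(x,dy):=e^{y'\chi x-\varphi(x)-\psi(y)}q(dy)
\quad\mbox{and}\quad
h_v(x):=\jmath_v\int e^{y'\chi x-\varphi(x)-\psi(y)}Q_v(dy).
$$
The number $h_v(x)>0$ is the probability that the bridge sends $x$ to the target component $v$. Since $\sum_vh_v=1$, we have
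\begin{equation}\label{exact}
\pi=p\times M=\sum_{u,v}(\imath_u\,h_v\,P_u)\times M .
\end{equation}
The measures $h_vP_u$ need not be log-concave. We therefore temper the factor $h_v$, and define the \emph{pieces}
$$
\pi_{u,v}:=\mu_{u,v}\times M,
\quad\mbox{with}\quad
\mu_{u,v}:=\imath_u\,h_v^{\gamma}\,P_u
\quad\mbox{and}\quad
\gamma:=\frac1{1+\Lambda}.
$$
Every piece uses the full transition $M$. Since $h_v\leq h_v^\gamma\leq1$, each piece dominates the corresponding term of (\ref{exact}), and
\begin{equation}\label{cover}
\pi_{u,v}\leq\pi\quad\mbox{for every }(u,v),
\qquad
\pi\leq\sum_{u,v}\pi_{u,v}.
\end{equation}

\subsection{A variance inequality}

\begin{theo}\label{thm:pieces}
Assume (H1). For every $(u,v)$ and all bounded measurable $F,G$,
\begin{equation}\label{gap}
\inf_{c\in\RR}\int(G-c)^2\,d\pi_{u,v}\leq A\int(F-G)^2\,d\pi_{u,v}.
\end{equation}
Moreover, if $c$ is a median of $G$ under $\pi_{u,v}$, then
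\begin{equation}\label{gap-med}
\int\left[(F-c)^2+(G-c)^2\right]d\pi_{u,v}\leq7A\int(F-G)^2\,d\pi .
\end{equation}
\end{theo}

\begin{proof}
Fix $(u,v)$. Put $x(z):=m_u+\sigma_u^{1/2}z$ and $\xi(y):=\sigma_u^{1/2}\chi'y$, so that $y'\chi x(z)=y'\chi m_u+z'\xi(y)$. The functions
$$
\Phi(z):=\varphi(x(z))
\quad\mbox{and}\quad
\Phi_v(z):=\Phi(z)+\log h_v(x(z))=\log\int \jmath_v\,e^{y'\chi x(z)-\psi(y)}Q_v(dy)
$$
are log-Laplace transforms that are finite on $\RR^d$. They are therefore smooth, and we may differentiate under the integral sign.

The matrix $\nabla^2\Phi(z)$ is the covariance of $\xi$ under $M(x(z),\cdot)$. The matrix $\nabla^2\Phi_v(z)$ is the covariance of $\xi$ under the probability measure proportional to $e^{y'\chi x(z)-\psi(y)}Q_v(dy)$. This measure belongs to $\La(\varsigma_v)$, because $\psi$ is convex and finite on the support of $Q_v$. Hence
$$
\nabla^2\Phi_v\leq\sigma_u^{1/2}\chi'\varsigma_v\chi\sigma_u^{1/2}\leq\Lambda I .
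$$
Up to a constant factor, $\mu_{u,v}$ is the image under $z\mapsto x(z)$ of $e^{-V(z)-W(z)}dz$, where $W$ is the convex function associated with $P_u$ and
$$
V(z):=\tfrac12\Vert z\Vert_2^2+\gamma\,\Phi(z)-\gamma\,\Phi_v(z).
$$
Since $1-\gamma\Lambda=\gamma$, we obtain
\begin{equation}\label{hess}
\nabla^2V\geq\gamma\,(I+\nabla^2\Phi).
\end{equation}

Let $B(z):=MG(x(z))$, and let $s(z)$ be the variance of $G$ under $M(x(z),\cdot)$. The function $B$ is bounded and smooth, and $\nabla B(z)$ is the covariance of $\xi$ and $G$ under $M(x(z),\cdot)$. With $\zeta:=(I+\nabla^2\Phi)^{-1}\nabla B$, the Cauchy--Schwarz inequality gives
$$
(\zeta'\nabla B)^2\leq(\zeta'\,\nabla^2\Phi\,\zeta)\,s\leq(\zeta'\nabla B)\,s .
$$
Together with (\ref{hess}), this yields
$$
\nabla B'\,(\nabla^2V)^{-1}\,\nabla B\leq\gamma^{-1}\zeta'\nabla B\leq(1+\Lambda)\,s .
$$
Let $(X,Y)$ have the normalized law $\pi_{u,v}$. By (\ref{BL}) and the last display,
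$$
\Var\big(\EE[G(Y)|X]\big)\leq(1+\Lambda)\,\EE\big[\Var(G(Y)|X)\big].
$$
The law of total variance now gives
$$
\Var(G(Y))\leq A\,\EE\big[\Var(G(Y)|X)\big]\leq A\,\EE\big[(G(Y)-F(X))^2\big],
$$
which is (\ref{gap}).

A median lies within one standard deviation of the mean. Thus $\int(G-c)^2d\pi_{u,v}\leq2A\int(F-G)^2d\pi_{u,v}$ for any median $c$. Inequality (\ref{gap-med}) follows from $(F-c)^2\leq2(G-c)^2+2(F-G)^2$, from $6A+2\leq7A$, and from (\ref{cover}).
\end{proof}

No upper bound on $\nabla^2\Phi$ was used. This matrix is large where the bridge splits mass between distant target components. At those points $\nabla B$ can be large too, and (\ref{hess}) makes the two effects cancel. This is why the locations of the components do not appear.

\begin{rmk}
We have $\sum_{u,v}\pi_{u,v}\leq k_V\pi$, and (\ref{gap}) extends to square integrable functions by density. Let $G\in L^2(q)$ have mean zero under every piece. Summing (\ref{gap}) with $F=MG$ gives
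$$
p\big((MG)^2\big)\leq\Big(1-\frac1{Ak_V}\Big)\,q(G^2).
$$
So $M:L^2(q)\to L^2(p)$ is a uniform strict contraction on a subspace of codimension at most $K$.
\end{rmk}

\section{Stability Under Perturbation of the Marginals}\label{sec:stab}

\subsection{Comparing two bridges}

Let $\pi$ and $\wh\pi$ be any two Schr\"odinger bridges, with marginals $(p,q)$ and $(\wh p,\wh q)$. By (\ref{def-sb}), their densities w.r.t.~$e^{y'\chi x}(p+\wh p)(dx)(q+\wh q)(dy)$ have the form
$$
\rho(x,y)=a(x)\,b(y)\quad\mbox{and}\quad\wh\rho(x,y)=\wh a(x)\,\wh b(y).
$$
The four factors are finite and non-negative, and we choose versions with $a+\wh a>0$ and $b+\wh b>0$ everywhere. Define functions with values in $[-\infty,+\infty]$ by
$$
f:=\log(\wh a/a)\quad\mbox{and}\quad g:=\log(b/\wh b).
$$
The set where $f(x)=g(y)=\pm\infty$ is exactly the set where $\rho=\wh\rho=0$, and we discard it. Elsewhere $\wh\rho/\rho=e^{f-g}$, and we put
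$$
w:=\min(1,|f-g|).
$$
We have $|\wh\rho-\rho|=\max(\rho,\wh\rho)(1-e^{-|f-g|})$, with a similar identity for the square roots. Since $w/2\leq1-e^{-|f-g|}\leq w$, it follows that
\begin{equation}\label{w-bounds}
w\,(\pi\vee\wh\pi)\leq2\,|\wh\pi-\pi|,
\qquad
\tv{\wh\pi-\pi}\leq\int w\,d\pi,
\qquad
\Hel(\wh\pi,\pi)^2\leq\int w^2\,d(\pi+\wh\pi).
\end{equation}
For the second inequality, integrate $\rho-\wh\rho$ over the set $\{\rho>\wh\rho\}$.

For $m\in\RR$ and $0<r\leq1$, let $F_{m,r}$ and $G_{m,r}$ be the projections of $f-m$ and $g-m$ onto the interval $[-r,r]$. The quantity
$$
S_{m,r}:=(\wh p-p)(F_{m,r})-(\wh q-q)(G_{m,r})
$$
is computed by integrating against the marginals only. The next lemma shows that it nevertheless controls a joint integral.

\begin{lem}\label{lem:sign}
With $\delta$ as in (\ref{def-delta}), for all $m\in\RR$ and $0<r\le1$,
$$
\int(F_{m,r}-G_{m,r})^2\,d(\pi\vee\wh\pi)\leq4S_{m,r}\leq8r\delta .
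$$
\end{lem}

\begin{proof}
The projection is non-decreasing. Hence $F_{m,r}-G_{m,r}$ either vanishes or has the sign of $f-g$, which is the sign of $\wh\rho-\rho$. Consequently
$$
S_{m,r}=\int(F_{m,r}-G_{m,r})\,d(\wh\pi-\pi)=\int|F_{m,r}-G_{m,r}|\,d|\wh\pi-\pi| .
$$
We also have $|F_{m,r}-G_{m,r}|\leq\min(|f-g|,2r)\leq2w$, so the first inequality follows from (\ref{w-bounds}). The second holds because $F_{m,r}$ and $G_{m,r}$ have oscillation at most $2r$.
\end{proof}

\subsection{A continuity theorem}

\begin{theo}\label{thm:conti}
Assume that $(p,q)$ satisfies (H1). For every Schr\"odinger bridge $\wh\pi$, with arbitrary marginals $(\wh p,\wh q)$,
\begin{equation}\label{conti}
\tv{\wh\pi-\pi_{p,q}}\leq56\,(2+\Lambda)\,k_Uk_V~\omega\big(\tv{\wh p-p}+\tv{\wh q-q}\big).
\end{equation}
\end{theo}

\begin{proof}
Write $\pi=\pi_{p,q}$. We may assume that $\delta\leq1$. By (\ref{cover}) and (\ref{w-bounds}), it suffices to prove that every piece $\eta=\pi_{u,v}$ satisfies
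\begin{equation}\label{one-piece}
\int w\,d\eta\leq56A\,\omega(\delta).
\end{equation}
This is clear if $\eta$ has mass at most $2\delta$, so suppose that its mass is larger. We have $q(g=-\infty)=0$ and $\wh q(g=+\infty)=0$. Hence $\eta(|g|=\infty)\leq q(g=+\infty)\leq\delta$, and $g$ has a finite median $m$ under $\eta$.

For every $r\in(0,1]$, zero is then a median of $G_{m,r}$ under $\eta$. By (\ref{gap-med}) and Lemma~\ref{lem:sign},
$$
r^2\Big[\eta(|f-m|\geq r)+\eta(|g-m|\geq r)\Big]\leq\int(F_{m,r}^2+G_{m,r}^2)\,d\eta\leq56A\,r\delta .
$$
Since $w\leq\min(1,|f-m|)+\min(1,|g-m|)$, integration in $r$ gives
$$
\int w\,d\eta\leq\int_0^1\min\Big(2,\frac{56A\delta}{r}\Big)\,dr .
$$
The right-hand side vanishes if $\delta=0$. Otherwise, splitting the integral at $r=\delta$ bounds it by $2\delta+56A\delta\log(1/\delta)$. This proves (\ref{one-piece}).
\end{proof}

We record three consequences.
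\begin{itemize}
\item Sinkhorn iterates, and the couplings produced by solvers that parameterize a potential such as \cite{koro}, have the form (\ref{def-sb}). Under (H1), the theorem bounds their error as couplings by their error on the marginals.
\item The model may be misspecified. Suppose that $p,q$ have finite second moments and lie within distance $\epsilon$, in the sense of (\ref{def-delta}), of a pair satisfying (H1). Applying (\ref{conti}) twice at that pair gives $\tv{\wh\pi-\pi_{p,q}}\leq112AK\,\omega(\epsilon+\delta)$.
\item Dynamic Schr\"odinger bridges with the same reference diffusion have the same conditional law given their endpoints. Their total variation and Hellinger distances therefore equal those of the endpoint laws, and our bounds hold on path space.
\end{itemize}

\subsection{Optimality}

The following proposition is proved in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
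Let $\chi=I$.
\begin{enumerate}
\item[(i)] Let $k_U,k_V$ be even, $d=2(k_U+k_V)$ and $0<\epsilon\leq1/(k_Uk_V)$. There are Gaussian mixtures $p,q$ with rank-one covariances, satisfying (H1) with $\Lambda=0$, and a Schr\"odinger bridge $\wh\pi$ such that
$$
\delta\leq\epsilon\quad\mbox{and}\quad\tv{\wh\pi-\pi_{p,q}}\geq k_Uk_V\,\epsilon/5 .
$$
\item[(ii)] Let $d=1$ and $p=q=\nu_{0,1}$. There is no finite $C$ such that $\tv{\wh\pi-\pi_{p,q}}\leq C\delta$ for all Schr\"odinger bridges $\wh\pi$.
\end{enumerate}
\end{prop}

We do not know whether the logarithm in (\ref{conti}) can be replaced by a function that grows more slowly.

\section{Finite-Sample Convergence}\label{sec:stat}

We observe two independent i.i.d.~samples, $X_1,\dots,X_N$ from $p$ and $Y_1,\dots,Y_N$ from $q$, with empirical measures $p_N$ and $q_N$. In total variation, Theorem~\ref{thm:conti} reduces the estimation of $\pi_{p,q}$ to that of the marginals. In squared Hellinger distance it would give only the order $d/\sqrt N$. To reach the optimal rate we use the pieces a second time, to control the sampling noise.

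\subsection{Selecting a bridge from unpaired samples}

\begin{lem}\label{lem:test}
Let $(p,q)$ and $(\wh p,\wh q)$ both satisfy (H1), with positive definite matrices $\sigma_u,\varsigma_v$, and let $\pi,\wh\pi$ be their bridges. There are measurable functions $F,G$ with values in $[-1,1]$ such that $S:=(\wh p-p)(F)-(\wh q-q)(G)$ satisfies
$$
\Hel(\pi,\wh\pi)^2\leq112AK\,S
\quad\mbox{and}\quad
\int(F-G)^2\,d(\pi\vee\wh\pi)\leq4S .
$$
\end{lem}

\begin{proof}
All four marginals have positive Lebesgue densities, so we may take $f,g$ finite. Let $\eta$ be a piece of $\pi$ or of $\wh\pi$, and let $m$ be a median of $g$ under $\eta$. Since $w\leq|F_{m,1}|+|G_{m,1}|$, inequality (\ref{gap-med}) and Lemma~\ref{lem:sign} give
$$
\int w^2\,d\eta\leq14A\int(F_{m,1}-G_{m,1})^2\,d(\pi\vee\wh\pi)\leq56A\,S_{m,1}.
$$
There are at most $2K$ such pieces. Among their medians choose one that maximizes $S_{m,1}$, and take $(F,G)=(F_{m,1},G_{m,1})$. The first claim follows from (\ref{cover}) and (\ref{w-bounds}), and the second from Lemma~\ref{lem:sign}.
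\end{proof}

In the next bound, the number of candidates affects only the term of order $1/N$.

\begin{prop}\label{prop:select}
Let $(p_i,q_i)_{1\leq i\leq L}$ be pairs satisfying (H1), with positive definite matrices and common parameters $(k_U,k_V,\Lambda)$. There is an estimator $\wh\pi$, with values in the set of their bridges, such that for all $p,q$ with finite second moments
$$
\EE\big[\Hel(\wh\pi,\pi_{p,q})^2\big]\leq C\,AK\left(\omega(\epsilon)+\sqrt{\frac KN}+\frac{AK\log(eL)}{N}\right).
$$
Here $\epsilon:=\min_i\big(\tv{p_i-p}+\tv{q_i-q}\big)$, and $C$ is a universal constant.
\end{prop}

\begin{proof}
\emph{The estimator.} Let $\pi_i:=\pi_{p_i,q_i}$. For $i<j$, let $(F_{ij},G_{ij},S_{ij})$ be given by Lemma~\ref{lem:test} for $(\pi,\wh\pi)=(\pi_i,\pi_j)$. Set $(F_{ji},G_{ji},S_{ji}):=(-F_{ij},-G_{ij},S_{ij})$, and let all three vanish when $i=j$. Define
$$
T_{ij}:=\Big(p_N-\frac{p_i+p_j}2\Big)(F_{ij})-\Big(q_N-\frac{q_i+q_j}2\Big)(G_{ij})
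\quad\mbox{and}\quad
D_i:=\max\{S_{ij}:T_{ij}\geq0\}.
$$
Let $i^\star$ be the first minimizer of $D_i$, and put $\wh\pi:=\pi_{i^\star}$. Since $T_{ji}=-T_{ij}$, we have $S_{ii^\star}\leq\max(D_i,D_{i^\star})=D_i$ for every $i$. Therefore
\begin{equation}\label{select}
\Hel(\wh\pi,\pi_i)^2\leq112AK\,D_i .
\end{equation}
From now on, $i$ is an index attaining $\epsilon$. Note that
$$
T_{ij}=Z_j-\tfrac12S_{ij},
\quad\mbox{where}\quad
Z_j:=(p_N-p_i)(F_{ij})-(q_N-q_i)(G_{ij}).
$$

\emph{Decomposition of the noise.} The decomposition (\ref{exact}) of $\pi_i$ defines a random triple $(J,X,Y)$, in which $(X,Y)$ has law $\pi_i$ and $J\in\UU\times\VV$ indicates the term of the sum. Let $c_j(u,v)\in[-1,1]$ be a median of $G_{ij}$ under the piece of $\pi_i$ with label $(u,v)$. Each term of (\ref{exact}) is dominated by its piece. So (\ref{gap-med}) and Lemma~\ref{lem:test} give
\begin{equation}\label{resid}
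\EE\big[(F_{ij}(X)-c_j(J))^2\big]+\EE\big[(G_{ij}(Y)-c_j(J))^2\big]\leq28AK\,S_{ij}.
\end{equation}
On an enlarged probability space, construct independent copies $(J_l,X_l^*)$ of $(J,X)$ and $(\bar J_l,Y_l^*)$ of $(J,Y)$, for $1\leq l\leq N$, such that
$$
\Prob(X_l^*\neq X_l)=\tv{p_i-p}\quad\mbox{and}\quad\Prob(Y_l^*\neq Y_l)=\tv{q_i-q}.
$$
Let $\kappa$ be the law of $J$. Let $\kappa_N$ and $\bar\kappa_N$ be the empirical laws of $(J_l)$ and $(\bar J_l)$, and set
$$
\Xi:=\frac2N\sum_{l=1}^N\big(1_{X_l^*\neq X_l}+1_{Y_l^*\neq Y_l}\big)+2\tv{\kappa_N-\kappa}+2\tv{\bar\kappa_N-\kappa}.
$$
This variable does not depend on $j$. Since $J$ takes at most $K$ values, $\EE[\Xi]\leq2\epsilon+2\sqrt{K/N}$.

In $Z_j$, replace the observations by the starred ones, and then add and subtract $c_j$. This gives $Z_j\leq\Xi+\widetilde Z_j$, where $N\widetilde Z_j$ is the sum of the centred versions of the $2N$ independent variables
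$$
F_{ij}(X_l^*)-c_j(J_l)\quad\mbox{and}\quad c_j(\bar J_l)-G_{ij}(Y_l^*).
$$
The centred variables are bounded by $4$. By (\ref{resid}), their variances add up to at most $28NAK\,S_{ij}$. For $S_{ij}>0$, Bernstein's inequality yields
\begin{equation}\label{bern}
\Prob\Big(\widetilde Z_j\geq\frac{S_{ij}}4\Big)\leq\exp\left(-\frac{(NS_{ij}/4)^2}{56NAK\,S_{ij}+2NS_{ij}/3}\right)\leq\exp\left(-\frac{NS_{ij}}{1000AK}\right).
\end{equation}

\emph{Conclusion.} If $T_{ij}\geq0$, then $S_{ij}\leq4\Xi$ or $\widetilde Z_j\geq S_{ij}/4$. Hence $D_i\leq4\Xi+S^\star$, where $S^\star:=\max\{S_{ij}:\widetilde Z_j\geq S_{ij}/4\}$. By (\ref{bern}) and a union bound, $\Prob(S^\star>s)\leq L\exp(-Ns/(1000AK))$ for $s\geq0$. Integrating in $s$, we obtain
$$
\EE[D_i]\leq8\epsilon+8\sqrt{K/N}+1000AK\log(eL)/N .
$$
Finally, Theorem~\ref{thm:conti} applied at $(p_i,q_i)$ gives $\Hel(\pi_i,\pi_{p,q})^2\leq112AK\,\omega(\epsilon)$. The result follows from (\ref{select}), the triangle inequality and $\epsilon\leq2\omega(\epsilon)$.
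\end{proof}

\subsection{Gaussian mixtures}

Fix $0<\Cl<\Cu<\infty$. Let $\Ga_{k,d}$ be the set of mixtures of at most $k$ Gaussian laws on $\RR^d$ that satisfy the following condition.
\begin{itemize}
\item[({\bf A1})] Every component covariance $\sigma$ satisfies $\Cl I\leq\sigma\leq\Cu I$.
\end{itemize}
The weights and means are unrestricted, so components may coincide or lie arbitrarily far apart. Any $p,q\in\Ga_{k,d}$ satisfy (H1) with $K=k^2$ and $\Lambda=\Cu^2\Vert\chi\Vert_2^2$. The minimax risks are
$$
\Ra_{\rm tv}:=\inf_{\wh\pi}\sup_{p,q\in\Ga_{k,d}}\EE\big[\tv{\wh\pi-\pi_{p,q}}\big]
\quad\mbox{and}\quad
\Ra_{H}:=\inf_{\wh\pi}\sup_{p,q\in\Ga_{k,d}}\EE\big[\Hel(\wh\pi,\pi_{p,q})^2\big],
$$
where $\wh\pi$ ranges over all probability-valued estimators based on the two samples.

Since the means are unbounded, we discretize $\Ga_{k,d}$ with the help of the data, as in \cite{ashtiani}. The next lemma is proved in Appendix~\ref{app:net}.

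\begin{lem}\label{lem:net}
From $n\geq1$ independent samples of an unknown $p\in\Ga_{k,d}$, one can construct a finite set $\Na\subset\Ga_{k,d}$ such that
$$
\log|\Na|\leq C\,kd^2\log(2dn)
\quad\mbox{and}\quad
\EE\Big[\min_{\bar p\in\Na}\tv{\bar p-p}\Big]\leq\frac{4k}n ,
$$
where $C$ depends only on $(\Cl,\Cu)$.
\end{lem}

\begin{theo}\label{thm:minimax}
There are constants $c>0$, depending only on $(\Cl,\Cu)$, and $C<\infty$, depending only on $(\Cl,\Cu)$ and an upper bound for $\Vert\chi\Vert_2$, such that for all $k\geq2$, $d\geq1$ and $N\geq\max(2,d^2)$,
\begin{align}
c\,\frac d{\sqrt N}&\leq\Ra_{\rm tv}\leq C\,k^{5/2}\,\frac{d\,(\log N)^{3/2}}{\sqrt N},\label{rate-tv}\\
c\left(\frac1{\sqrt N}+\frac{d^2}N\right)&\leq\Ra_H\leq C\left(\frac{k^3}{\sqrt N}+\frac{k^5d^2\log N}N\right).\label{rate-h}
\end{align}
\end{theo}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower}. For the upper bounds, apply Lemma~\ref{lem:net} to the first $n=\lfloor N/2\rfloor$ observations of each sample. This gives sets $\Na_p,\Na_q$ whose log-cardinalities are at most $Ckd^2\log N$. The distance $\epsilon$ from $(p,q)$ to $\Na_p\times\Na_q$ satisfies $\EE[\epsilon]\leq8k/n$. We condition on these observations and use the remaining ones for selection. Note that $\omega(s)\leq s\log(eN)$ whenever $s\geq1/N$.

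For (\ref{rate-h}), apply Proposition~\ref{prop:select} to the candidates $\Na_p\times\Na_q$. By Jensen's inequality, $\EE[\omega(\epsilon)]\leq Ck\log N/N$. The bound follows with $K=k^2$.

For (\ref{rate-tv}), we use the minimum distance estimator of \cite[Chapter 6]{dl}. Given $L$ candidate densities and $n'$ samples, its expected total variation error is at most three times that of the best candidate, plus a universal multiple of $\sqrt{\log(2L)/n'}$. It selects $\wh p\in\Na_p$ and $\wh q\in\Na_q$ with
$$
\EE\big[\tv{\wh p-p}+\tv{\wh q-q}\big]\leq C\sqrt{kd^2\log N/N}.
$$
Here the term of order $k/N$ is absorbed when $k\leq N$, and the bound is trivial when $k>N$. Take $\wh\pi:=\pi_{\wh p,\wh q}$, and apply Theorem~\ref{thm:conti} and Jensen's inequality.
\end{proof}

\begin{rmk}\label{rmk:paired}
Suppose instead that we observe $N$ independent \emph{pairs} with law $\pi_{p,q}$. By Theorem~\ref{thm:conti}, the bridges of the candidates above approximate $\pi_{p,q}$ with expected squared Hellinger error $O(k^3\log N/N)$. The robust Hellinger tests of \cite{birge} select among $L$ candidates with risk at most a constant times the approximation error plus $\log(eL)/N$. For fixed $k$ this gives the rate $d^2\log N/N$. The term $N^{-1/2}$ in (\ref{rate-h}) is thus the cost of not observing the pairing.
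\end{rmk}

\begin{rmk}
The estimators of Theorem~\ref{thm:minimax} search over exponentially many candidates, but Theorem~\ref{thm:conti} applies to any fit of the marginals. For example, in the setting of \cite[Corollary 6.1]{dmjz}, the EM error bounds used there and (\ref{gauss-tv}) give $\delta=O(d\sqrt{\log N/N})$ with probability at least $1-10/N$. On that event, the Schr\"odinger bridge between the two EM fits is within $O(d(\log N)^{3/2}/\sqrt N)$ of $\pi_{p,q}$ in total variation. We do not address the cost of computing this bridge.
\end{rmk}

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Assertion (i).} We force a perturbation to travel through all $K$ pairs of components in series.

The complete bipartite graph on $\UU$ and $\VV$ is connected and has even degrees. It therefore has an Euler circuit, whose edges we number by $j=1,\dots,K$ modulo $K$. Call \emph{visit} $j$ the passage through the vertex between edges $j$ and $j+1$. We arrange that odd visits are to $\UU$ and even visits are to $\VV$. Each $u$ is visited $k_V/2$ times, and each $v$ is visited $k_U/2$ times. The edge $(u,v)$ takes part in exactly one visit $i(u,v)$ to $u$ and one visit $j(u,v)$ to $v$.

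For each vertex, divide $\RR$ into intervals of equal standard Gaussian measure, one for each visit to that vertex. Choose a convex piecewise affine function whose maximal affine pieces are these intervals. Visit $j$ thus receives an interval $I_j$ and an affine function $\ell_j$, with slope $\dot\ell_j$. On the interior of $I_j$, the function $\ell_j$ strictly exceeds those of the other visits to the same vertex.

For $R>0$, define points of $\RR^{k_U}\times\RR^{k_U}\times\RR^{k_V}\times\RR^{k_V}$ by
\begin{align*}
x_u(s)&:=\big(e_u,\ s\,e_u,\ 0,\ 0\big),\\
y_v(t)&:=\Big(R\sum_u\big[\ell_{i(u,v)}(0)+\ell_{j(u,v)}(t)\big]e_u,\ \ R\sum_u\dot\ell_{i(u,v)}\,e_u,\ \ e_v,\ \ t\,e_v\Big),
\end{align*}
where $e_u,e_v$ are the coordinate vectors. Then
$$
y_v(t)'x_u(s)=R\,\big[\ell_{i(u,v)}(s)+\ell_{j(u,v)}(t)\big].
$$
Let $p,q$ be the laws of $x_u(s),y_v(t)$, for uniform labels and standard Gaussian $s,t$. These are Gaussian mixtures with rank-one covariances. The directions of the lines $x_u$ and $y_v$ are orthogonal, so $\Lambda=0$. Both parameterizations are injective. We may therefore compute total variation distances in the coordinates $(u,s,v,t)$, where $p\otimes q$ does not depend on $R$.

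Given positive numbers $c_1,\dots,c_K$, consider the probability measure whose density w.r.t.~$p\otimes q$ is proportional to
$$
c_i\,c_j\,\exp\big(y_v(t)'x_u(s)-R\ell_i(s)-R\ell_j(t)\big).
$$
Here $i$ is the visit to $u$ with $s\in I_i$, and $j$ is the visit to $v$ with $t\in I_j$. This measure is a Schr\"odinger bridge. The exponent is non-positive, and almost everywhere it vanishes if and only if $i=i(u,v)$ and $j=j(u,v)$.

This condition defines one cell for each edge, and all the cells have the same mass under $p\otimes q$. Let $\Gamma_j$ be $p\otimes q$ conditioned on the cell of edge $j$. As $R\to\infty$, the bridge converges in total variation to
$$
\sum_j\theta_j\,\Gamma_j,\quad\mbox{with}\quad\theta_j\propto c_{j-1}c_j .
$$
The marginals of this limit give mass $\theta_j+\theta_{j+1}$ to the interval of visit $j$, whereas $p$ and $q$ give it mass $2/K$. The conditional laws within each interval agree. On a cycle of even length, any positive probability vector with $\prod_{j\ \rm odd}\theta_j=\prod_{j\ \rm even}\theta_j$ arises from some choice of $c$.

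First take $\theta_j=1/K$. The marginals converge to $(p,q)$. By Theorem~\ref{thm:conti}, which is uniform in $R$, it follows that $\pi_{p,q}$ converges to $K^{-1}\sum_j\Gamma_j$.

Next put $\lambda:=0.45K\epsilon$, and take
$$
\theta_j=\frac{1+(-1)^j\lambda}K\quad\mbox{for }j\leq K/2,
\qquad
\theta_j=\frac{1-(-1)^j\lambda}K\quad\mbox{for }j>K/2 .
$$
The product condition holds because $4$ divides $K$. Let $\wh\pi$ be the corresponding bridge. We have $\theta_j+\theta_{j+1}=2/K$, except at the even visits $K/2$ and $K$, where the differences are $\pm2\lambda/K$. As $R\to\infty$, we thus get
$$
\delta\to2\lambda/K=0.9\,\epsilon
\quad\mbox{and}\quad
\tv{\wh\pi-\pi_{p,q}}\to\lambda/2=0.225\,K\epsilon .
$$
A large value of $R$ proves (i).

\emph{Assertion (ii).} Here $\pi=\pi_{p,q}$ is the centred Gaussian law with unit variances and correlation $\varrho\in(0,1)$, where $\varrho=1-\varrho^2$. Both of its conditional kernels equal $M(x,\cdot)=\nu_{\varrho x,1-\varrho^2}$.

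Suppose that a Lipschitz bound holds with constant $C$. For bounded $F,G$ with $\pi(F+G)=0$, apply it to $\wh\pi\propto e^{s(F+G)}\pi$, divide by $s$, and let $s\downarrow0$. This gives
\begin{equation}\label{lin}
\int|F+G|\,d\pi\leq C\left(\Vert F+MG\Vert_{L^1(p)}+\Vert G+MF\Vert_{L^1(q)}\right).
\end{equation}
By truncation and recentring, (\ref{lin}) extends to integrable $F,G$ with $\pi(F+G)=0$.

For $h>0$, the functions $E_j(x):=\exp(\varrho^jhx-\varrho^{2j}h^2/2)$ have mean one and satisfy $ME_j=E_{j+1}$. Take
$$
F=\sum_{0\leq j<n}E_{2j}\quad\mbox{and}\quad G=-\sum_{0\leq j<n}E_{2j+1}.
$$
Then $F+MG=E_0-E_{2n}$ and $G+MF=0$, so the right-hand side of (\ref{lin}) is at most $2C$. The measures $E_{2j}(x)\pi$ and $E_{2j+1}(y)\pi$ are the translates of $\pi$ by $h\varrho^{2j}(1,\varrho)$ and $h\varrho^{2j+1}(\varrho,1)$. The mutual distances of these $2n$ vectors diverge as $h\to\infty$, so the left-hand side of (\ref{lin}) tends to $2n$. This is a contradiction for $n>C$.
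\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

By (\ref{gauss-tv}), there is a constant $C_0\geq1$ depending only on $\Cl$ such that, under (A1),
$$
\tv{\nu_{m,\sigma}-\nu_{\bar m,\bar\sigma}}\leq C_0\left(\Vert m-\bar m\Vert_2+\Vert\sigma-\bar\sigma\Vert_F\right).
$$
Put $r:=(2\Cu d)^{1/2}$. Fix minimal nets of mesh $1/(C_0n)$ in the centred Euclidean ball of radius $r$, and in the set of matrices satisfying (A1) with the Frobenius norm. Let $\Na$ consist of the mixtures of $k$ Gaussians whose weights are multiples of $1/n$, whose covariances lie in the second net, and whose means have the form $X_l+z$ with $z$ in the first net. The volume bound for covering numbers gives the stated cardinality.

By Markov's inequality, each observation falls within distance $r$ of the mean $m_u$ with probability at least $\imath_u/2$. The components for which no observation does so have expected total weight at most $\sum_u\imath_ue^{-n\imath_u/2}\leq k/n$. Every other component is within $2/n$ of an available Gaussian in total variation. Rounding the weights costs at most $k/n$. The expected error is therefore at most $(2k+2)/n\leq4k/n$.
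\hfill$\square$

\subsection{Proof of the lower bounds in Theorem~\ref{thm:minimax}}\label{app:lower}

Put $s:=(\Cl+\Cu)/2$. In this proof $c$ and $C$ depend only on $(\Cl,\Cu)$.

\emph{The terms involving $d$.} The first marginal of any estimator of $\pi_{p,q}$ estimates $p$ with no larger total variation error. Fix $q$, and let $p=\nu_{0,\sigma_E}$, where
$$
\sigma_E:=s\,\big(I+aE/\sqrt N\big)
$$
and $E$ is a symmetric matrix with entries $\pm1$. Since $\Vert E\Vert_2\leq d\leq\sqrt N$, condition (A1) holds when $a>0$ is small enough.

Let $n_d:=d(d+1)/2$, and suppose first that $n_d\geq8$. The Varshamov--Gilbert lemma \cite[Lemma 2.9]{tsybakov} provides at least $1+2^{n_d/8}$ such matrices $E$, at mutual Frobenius distance at least $d/2$. By (\ref{gauss-tv}), the corresponding Gaussians are at mutual total variation distance at least $c\,ad/\sqrt N$. The relative entropies between the laws of their $N$-samples are at most $Ca^2d^2$. For small $a$, Fano's method \cite[Theorem 2.5]{tsybakov} gives $\Ra_{\rm tv}\geq c\,d/\sqrt N$. If $n_d<8$, the two-point method applied to $E$ and $-E$ gives the same conclusion. By Jensen's inequality, $\Ra_H\geq\Ra_{\rm tv}^2\geq c\,d^2/N$.

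\emph{The term $N^{-1/2}$.} Fix a unit vector $e$, and put $\bar e:=\chi e/\Vert\chi e\Vert_2$ and $\epsilon:=1/(4\sqrt N)$. For $R>0$ and $i\in\{0,1\}$, let
$$
p_i:=\big(\tfrac12+i\epsilon\big)\nu_{Re,sI}+\big(\tfrac12-i\epsilon\big)\nu_{-Re,sI}
\quad\mbox{and}\quad
q:=\tfrac12\nu_{R\bar e,sI}+\tfrac12\nu_{-R\bar e,sI}.
$$
We have $N\Ha(p_1|p_0)\leq4N\epsilon^2=1/4$. So the two laws of the data are within $1/2$ in total variation, for every $R$.

Consider the event $D:=\{e'x>0>\bar e'y\}$. The marginal constraints give
$$
\pi_{p_1,q}(D)\geq p_1(e'x>0)-q(\bar e'y\geq0)\longrightarrow\epsilon\quad\mbox{as }R\to\infty .
$$
We claim that $\pi_{p_0,q}(D)\to0$. The coupling $\frac12\sum_\pm\nu_{\pm Re,sI}\otimes\nu_{\pm R\bar e,sI}$ is dominated by $2\,p_0\otimes q$. Its value in (\ref{variational}) is therefore at most $\log2-\Vert\chi e\Vert_2R^2$.

Under any coupling $\pi$ of $p_0$ and $q$, each of $x$ and $y$ is within mean squared distance $sd$ of its nearest component mean. Hence
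$$
\int y'\chi x\,d\pi\leq\Vert\chi e\Vert_2R^2\,\big(1-2\pi(D)\big)+O(R).
$$
Comparing the two values in (\ref{variational}) gives $\pi_{p_0,q}(D)=O(1/R)$, as claimed. For large $R$ we conclude that
$$
\Hel(\pi_{p_0,q},\pi_{p_1,q})^2\geq\Big(\sqrt{\pi_{p_1,q}(D)}-\sqrt{\pi_{p_0,q}(D)}\Big)^2\geq\epsilon/2 .
$$
The two-point method gives $\Ra_H\geq c/\sqrt N$. Averaging the two lower bounds on $\Ra_H$ proves the left-hand inequality in (\ref{rate-h}).
\hfill$\square$

\end{document}
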